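# Limits on the Convergence Rate of the Boundary Penalty in the Deep Galerkin Method for Weak Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Galerkin method for weak solutions (DGMW) replaces a Dirichlet condition by a Robin condition with a small parameter $\beta$. Its convergence analysis bounds the resulting $H^1$ error by $C\beta^{1/2}$, where $C$ depends on the coefficients only through their bounds. We study the supremum $\gamma$ of the exponents for which such an estimate is true. We consider symmetric coefficient matrices with ellipticity ratio $K^2>1$, on a bounded $C^1$ domain or a cube in $\mathbb R^d$, $d\ge2$. We prove that $K/(K^2+1)\le\gamma<\min\{1/2,1/K\}$. For $d=2$ and large $K$ we prove that
$$\gamma=\frac1K-e^{-\Theta(K)}.$$
Thus the exponent $1/K$ of a point singularity is never the worst case, but in the plane it misses by an exponentially small amount. We also construct a single continuous coefficient for which the rate $\beta^{1/2}$ fails. As a by-product, the quasisymmetric integral means spectrum satisfies $B_{K\text{-qs}}(2)=1-2/K+e^{-\Theta(K)}$ for large $K$, which is below the value conjectured by Prause and Smirnov.

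## 1. Introduction

Neural network solvers for elliptic equations, such as the deep Ritz method [7] and weak adversarial networks [20], usually impose Dirichlet data by a penalty, since a network does not vanish on the boundary by construction. The penalty creates an error that remains when the penalized problem is solved exactly.

Jiao, Lai, Wang, Yang and Yang [11] analyzed the weak adversarial scheme, under the name DGMW, for divergence form equations whose leading coefficients are only continuous. Their treatment of the Dirichlet problem rests on the estimate [11, Lemma 2.4]
$$\|u_R-u_D\|_{H^1(\Omega)}\le C\beta^{1/2}\tag{1.1}$$
for the Robin solution $u_R$ and the Dirichlet solution $u_D$. The constant involves no modulus of continuity. This leads to the choice $\beta\asymp\epsilon^2$ for accuracy $\epsilon$ in their main theorem. The proof of (1.1) uses $H^2$ regularity, which continuity of the coefficients does not provide. In this paper we ask which exponent can replace $1/2$.

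### 1.1. Related works and our contributions

The boundary penalty goes back to Babuška [3]. Rates under regularity assumptions on the solution or its flux are given in [12, 15], and sharp asymptotics for the Laplacian in [16].

For rough coefficients with eigenvalues in $[\lambda,\Lambda]$, put $K=\sqrt{\Lambda/\lambda}$. Davies [6] estimated the energy near the boundary through Hardy's inequality. On smooth domains his estimate, combined with Lemma 2.3 below, gives the exponent $1/(2K)$. The extremal solution $r^{1/K}\sin\theta$ of the planar Hölder theory [17] suggests the exponent $1/K$.

The closest earlier work is that of Prause and Smirnov [18] on planar quasiconformal maps. Their Theorem 3.1 gives $B_{K\text{-qs}}(2)\le1-2K/(K^2+1)$, which corresponds to the exponent $K/(K^2+1)$ when $d=2$. Their Remark 3.2 conjectures that this bound is optimal. Ivrii [9], using work of Hedenmalm [8], showed that the related dimension bound for quasicircles is not sharp for $K$ near $1$. We know of no earlier result that identifies the behavior for large $K$ more precisely than [18].

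Let $\Omega$ be a bounded $C^1$ domain or a cube, and let $\gamma_\Omega(K)$ be the best exponent for symmetric coefficients (Definition 2.1). Our contributions are the following.

- For $d=2$ and large $K$, we prove, with an absolute constant $\kappa>0$, that
$$\frac1K-e^{-\kappa K}\le\gamma_\Omega(K)\le\frac1K-4^{-K}.$$
This is the main result. The left inequality holds because splitting the energy between singularities wastes a fixed fraction of the smaller share. The right inequality shows that very uneven splitting pays off nevertheless.
- For every $d\ge2$ and $K>1$, we prove $K/(K^2+1)\le\gamma_\Omega(K)<\min\{1/2,1/K\}$. The left inequality extends the planar exponent of [18] to all dimensions.
- For every $d\ge2$ and $K>1$, we give one problem with continuous coefficients for which (1.1) fails with any constant.

### 1.2. Organization

Section 2 reduces the penalty error to the energy in a boundary layer. Sections 3 and 4 estimate this energy in any dimension and in the plane. Section 5 constructs the examples. The main theorem is in Section 6, and Section 7 concludes.

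We close this section with notation. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. We write $|E|$ for Lebesgue measure, $\mathbb B_r$ for the ball of radius $r$ about $0$, and $\mathbb B_r^+=\mathbb B_r\cap\{x_d>0\}$. In the plane, $z=x+iy$ and $D(z,r)$ is an open disc.

Let $\mathcal S_K$ be the set of $K$-quasiconformal homeomorphisms $\phi$ of $\mathbb C$ with $\phi(\bar z)=\overline{\phi(z)}$, $\phi(0)=0$ and $\phi(1)=1$. Thus $\phi\in W^{1,2}_{loc}$ and $|D\phi|^2\le KJ_\phi$, where $J_\phi$ is the Jacobian. We use the following standard facts [2].

- **(Q1)** $|\phi(E)|=\int_EJ_\phi$ for measurable $E$, and $(\operatorname{diam}\phi(B))^2\le C(K)|\phi(B)|$ for every disc $B$.
- **(Q2)** $\mathcal S_K$ is compact under locally uniform convergence. A homeomorphism that is $K$-quasiconformal off finitely many circles is $K$-quasiconformal.
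- **(Q3)** If $F\in W^{1,2}(\mathbb B_1;\mathbb C)$, $|DF|^2\le KJ_F$ and $F(\bar z)=\overline{F(z)}$, then $F=h\circ\phi$ with $\phi\in\mathcal S_K$ and $h$ holomorphic on $\phi(\mathbb B_1)$.

## 2. Error Decomposition

Throughout, $d\ge2$ and $\Omega$ is a bounded $C^1$ domain or $(0,1)^d$. We consider
$$-\operatorname{div}(A\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega$$
under the following assumptions.

- **(A1)** $f\in L^2(\Omega)$, the coefficients $b,c$ are bounded, and $A$ is measurable and symmetric.
- **(A2)** $\lambda I\le A\le\Lambda I$ with $\lambda>0$ and $\Lambda=K^2\lambda$.
- **(A3)** $c\ge c_0$ for a constant $c_0$ with $4\lambda c_0>d\max_i\|b_i\|_\infty^2$.

A constant $C(\Omega,coe)$ depends only on $\Omega,\lambda,\Lambda,c_0,\|b\|_\infty,\|c\|_\infty$. When $A\in C(\bar\Omega)$, these assumptions imply those of [11].

Put
$$\mathfrak a(u,v)=(A\nabla u,\nabla v)+(b\cdot\nabla u+cu,v),\qquad \mathfrak a_\beta(u,v)=\mathfrak a(u,v)+\beta^{-1}(u,v)_{\partial\Omega},$$
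where $0<\beta\le1$. By (A3) and Young's inequality, $\mathfrak a$ is coercive on $H^1(\Omega)$. The solutions $u_D\in H_0^1$ and $u_R\in H^1$ satisfy $\mathfrak a(u_D,v)=(f,v)$ on $H^1_0$ and $\mathfrak a_\beta(u_R,v)=(f,v)$ on $H^1$. Define
$$\mathcal E_{pen}(\beta)=\|u_R-u_D\|_{H^1},\qquad \operatorname{res}(u)=\sup_{\|v\|_{H^1}\le1}\big[\mathfrak a_\beta(u,v)-(f,v)\big].$$
DGMW minimizes a sampled version of $\operatorname{res}(u)$, with $u$ and $v$ restricted to networks. By coercivity, every $u\in H^1(\Omega)$ satisfies
$$\big|\,\|u-u_D\|_{H^1}-\mathcal E_{pen}(\beta)\big|\le\|u-u_R\|_{H^1}\le C(\Omega,coe)\operatorname{res}(u).\tag{2.1}$$

**Definition 2.1.** $\gamma_\Omega(K)$ is the supremum of all $\gamma$ such that
$$\mathcal E_{pen}(\beta)\le C(\Omega,coe,\gamma)\,\beta^\gamma\|f\|_{L^2},\qquad0<\beta\le1,\tag{2.2}$$
for all problems satisfying (A1)–(A3) with $A\in C(\bar\Omega)$.

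**Lemma 2.2.** *If (2.2) holds for all continuous $A$, it holds for all measurable $A$.*

*Proof.* Extend $A$ by $\lambda I$ and mollify. The resulting matrices $A_n$ satisfy (A2) and converge to $A$ almost everywhere. Hence $(A_n-A)\nabla u_D$ and $(A_n-A)\nabla u_R$ tend to zero in $L^2$. By coercivity, both solutions converge in $H^1$ for fixed $\beta$. ∎

Let $R(v)=(f,v)-\mathfrak a(u_D,v)$. The error $e_\beta=u_R-u_D$ satisfies
$$\mathfrak a_\beta(e_\beta,v)=R(v)\qquad\text{for all }v\in H^1(\Omega).\tag{2.3}$$
We write $\|v\|_\beta^2=\|v\|_{H^1}^2+\beta^{-1}\|v\|^2_{L^2(\partial\Omega)}$ and $\Omega_\beta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\beta\}$.

**Lemma 2.3.** $\mathcal E_{pen}(\beta)\le C(\Omega,coe)\big(\|\nabla u_D\|_{L^2(\Omega_\beta)}+\beta\|f\|_{L^2}\big)$.

*Proof.* Integration along segments transversal to the boundary gives
$$\|v\|_{L^2(\Omega_\beta)}\le C\beta\|v\|_\beta.\tag{2.4}$$
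Let $\chi=(1-\operatorname{dist}(\cdot,\partial\Omega)/\beta)_+$ and $\tilde f=f-b\cdot\nabla u_D-cu_D$, so that $\|\tilde f\|_{L^2}\le C\|f\|_{L^2}$. Since $R$ vanishes on $H_0^1$,
$$|R(v)|=|(\tilde f,\chi v)-(A\nabla u_D,\nabla(\chi v))|\le C\big(\beta\|f\|_{L^2}+\|\nabla u_D\|_{L^2(\Omega_\beta)}\big)\|v\|_\beta.$$
Take $v=e_\beta$ in (2.3). ∎

**Definition 2.4.** A number $s\in(0,1)$ is *$K$-admissible* in dimension $d$ if
$$\int_{\mathbb B_{1/2}^+\cap\{x_d<\beta\}}|\nabla u|^2\le C(d,K,s)\,\beta^s\int_{\mathbb B_1^+}|\nabla u|^2\qquad(\beta>0)$$
whenever $u\in H^1(\mathbb B_1^+)$ vanishes on $\{x_d=0\}$ and solves $\operatorname{div}(A\nabla u)=0$ for a symmetric $A$ with $K^{-1}I\le A\le KI$.

**Proposition 2.5.** *If $s$ is $K'$-admissible for some $K'>K$, then $\gamma_\Omega(K)\ge s/2$.*

*Proof.* Suppose that $w\in H_0^1(\Omega)$ solves $\operatorname{div}(A\nabla w)=0$ in $\Omega_\ell$, with $\ell\le\operatorname{diam}\Omega$. We claim that
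$$\|\nabla w\|_{L^2(\Omega_\beta)}\le C(\beta/\ell)^{s/2}\|\nabla w\|_{L^2(\Omega)}.\tag{2.5}$$
We may assume that $\ell$ and $\beta/\ell$ are small. Cover $\partial\Omega$ by balls of radius comparable to $\ell$, with bounded overlap.

On a $C^1$ domain, flatten the boundary in each ball by a map whose derivative is close to an orthogonal matrix. This transforms $A/\sqrt{\lambda\Lambda}$ into a matrix with eigenvalues in $[1/K',K']$. On the cube, extend $w$ by odd reflections in the faces and use half balls centered on the faces. In both cases, rescaling Definition 2.4 and summing gives (2.5).

Now let $f_m$ be the restriction of $\tilde f$ to $\Omega_{2^{1-m}}\setminus\Omega_{2^{-m}}$, and let $w_m\in H_0^1$ solve $-\operatorname{div}(A\nabla w_m)=f_m$. Then $u_D=\sum_{m\ge m_0}w_m$, and $\|\nabla w_m\|_{L^2}\le C2^{-m}\|f\|_{L^2}$ by (2.4). Hence
$$\|\nabla u_D\|_{L^2(\Omega_\beta)}\le C\sum_{m\ge m_0}(2^m\beta)^{s/2}2^{-m}\|f\|_{L^2}\le C\beta^{s/2}\|f\|_{L^2}.$$
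Lemma 2.3 completes the proof. ∎

## 3. Boundary Layer Energy in Any Dimension

We use the Neumann series argument of Bojarski and Meyers (see [2, 13]) in a weighted space. Write $\|F\|_{(s)}^2=\int_{\mathbb R^d}|F|^2|x_d|^{-s}$. Let $S$ be the Fourier multiplier with symbol $2\xi\xi^T/|\xi|^2-I$. It is an isometric involution of $L^2(\mathbb R^d;\mathbb R^d)$. It fixes gradients and changes the sign of divergence-free fields.

**Lemma 3.1.** *For $0<s<1$ and $F\in L^2$, we have $\|SF\|_{(s)}^2\le\frac{1+s}{1-s}\|F\|_{(s)}^2$.*

*Proof.* We first prove the same bound on the line for the scalar multipliers $m^{\pm1}$, where $m(\xi)=(1+i\xi)/(1-i\xi)$. By density we may take $\hat w\in C_c^\infty(\mathbb R)$. Substitute $\xi=\tan(\theta/2)$ and put $g(\theta)=\frac12\hat w(\tan\frac\theta2)(\cos\frac\theta2)^{-1-s}$. Then
$$\int|w|^2|t|^{-s}dt=C_s\iint\frac{\hat w(\xi)\overline{\hat w(\xi')}}{|\xi-\xi'|^{1-s}}\,d\xi\,d\xi'=C_s\iint\frac{g(\theta)\overline{g(\theta')}}{|\sin\frac{\theta-\theta'}2|^{1-s}}\,d\theta\,d\theta'=C_s'\sum_{n\in\mathbb Z}k_n|\hat g_n|^2,$$
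where $k_n=\int_0^{2\pi}(\sin\frac\theta2)^{s-1}\cos n\theta\,d\theta$. The derivative of $(\sin\frac\theta2)^s\cos((n+\frac12)\theta)$ has integral zero over $(0,2\pi)$. This gives $s(k_n+k_{n+1})=(2n+1)(k_n-k_{n+1})$, so
$$\frac{k_{n+1}}{k_n}=\frac{2n+1-s}{2n+1+s}\in\Big[\frac{1-s}{1+s},\frac{1+s}{1-s}\Big].$$
Since $m=e^{i\theta}$, the multipliers $m^{\pm1}$ shift the sequence $\hat g_n$ by one place. This proves the bound on the line. It is invariant under dilations.

In $\mathbb R^d$, fix a tangential frequency $\xi'\ne0$. Let $F_1,F_2$ be the components of $\hat F$ along $\xi'/|\xi'|$ and $e_d$, and let $G_1,G_2$ be those of $\widehat{SF}$. Then
$$G_1\pm iG_2=m(\xi_d/|\xi'|)^{\pm1}(F_1\mp iF_2),$$
and the remaining components only change sign. Apply the bound on the line and integrate in $\xi'$. ∎

**Theorem 3.2.** *In every dimension $d\ge2$, each $s\in(0,2K/(K^2+1))$ is $K$-admissible.*

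*Proof.* Extend $u$ oddly in $x_d$ and reflect $A$, so that the equation holds in $\mathbb B_1$. Put $A=I$ outside $\mathbb B_1$. Let $\zeta\in C_c^\infty(\mathbb B_1)$ be radial and equal to $1$ on $\mathbb B_{1/2}$. Set
$$w=\zeta u,\qquad G=uA\nabla\zeta+e_d\int_{-\infty}^{x_d}A\nabla u\cdot\nabla\zeta\,dt.$$
The integrand is odd in $t$, so $G$ has compact support. Hardy's inequality for the first term and the Cauchy–Schwarz inequality for the second give $\|G\|_{(s)}\le C\|\nabla u\|_{L^2(\mathbb B_1)}$.

The field $X=A\nabla w-G$ is divergence-free. Therefore $Z=\nabla w+X$ satisfies
$$SZ=\nabla w-X=M(Z+G)+G,\qquad M=(I-A)(I+A)^{-1},\qquad |M|\le\frac{K-1}{K+1}.$$
It follows that $Z=\sum_{n\ge0}(SM)^nS(M+I)G$ in $L^2$. The assumption on $s$ is equivalent to $\big(\frac{K-1}{K+1}\big)^2\frac{1+s}{1-s}<1$. By Lemma 3.1, $\|Z\|_{(s)}\le C\|G\|_{(s)}$. Since $\nabla w=(I+A)^{-1}(Z+G)$, the theorem follows. ∎

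## 4. Boundary Layer Energy in the Plane

In the plane, the energy of a solution is the area of an image under a quasiregular map. We estimate this area by growing and merging discs, as Jerrard [10] and Sandier [19] did for Ginzburg–Landau vortices. The growth of a single disc is controlled by the classical isoperimetric argument (compare [17]). The new step is a quantitative loss at branchings, Lemma 4.2.

Fix $\phi\in\mathcal S_K$. In this section, constants are absolute unless their dependence is shown. In particular, they do not depend on $K$.

For a disc $B=D(x,r)$ with $x\in\mathbb R$, define
$$\Gamma_B(\theta)=\phi(x+re^{i\theta}),\qquad V(B)=|\phi(B)|,\qquad Q(B)=\frac12\int_0^{2\pi}|\Gamma_B'|^2,\qquad \varepsilon(B)=\frac{Q(B)}{V(B)}-1.$$
We set $Q(B)=\infty$ if $\Gamma_B\notin H^1$.

The Fourier coefficients $a_n$ of $\Gamma_B$ are real by symmetry. If $Q<\infty$, then $V=\pi\sum na_n^2$ and $Q-V=\pi\sum n(n-1)a_n^2$, as in Hurwitz's proof of the isoperimetric inequality. Hence $\omega=\Gamma_B-a_0-a_1e^{i\theta}$ satisfies
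$$\int_0^{2\pi}|\omega'|^2\le4(Q-V),\qquad\|\omega\|_\infty^2\le Q-V,\qquad|V-\pi a_1^2|\le Q-V.\tag{4.1}$$

Let $\sigma>0$ be a small absolute constant, fixed by the proof of Lemma 4.2. Call $B$ *round* if $\varepsilon(B)\le\sigma^2/100$. In that case $a_1>0$, because $\Gamma_B(0)>\Gamma_B(\pi)$. Comparing winding numbers and using (4.1), we get
$$D\big(a_0,(1-\sigma)\sqrt{V/\pi}\big)\subset\phi(B)\subset D\big(a_0,(1+\sigma)\sqrt{V/\pi}\big).\tag{4.2}$$
A point $z\in\partial\phi(B)$ is *regular for $B$* if $B$ is round and there are $p\in\mathbb R$ and $\varrho>0$ with
$$|\Gamma_B(\theta)-p-\varrho e^{i\theta}|\le\sigma\big(|\operatorname{Im}z|+|\Gamma_B(\theta)-z|\big)\quad\text{for all }\theta.\tag{4.3}$$

**Lemma 4.1.** *Let $Q(B)<\infty$ and $h(B)=\sigma^{-1}\sqrt{Q(B)-V(B)}$.*

1. *If $B$ is round and $z\in\partial\phi(B)$ is not regular, then $|\operatorname{Im}z|<h(B)$, and $z$ is within $4h(B)$ of one of the points $a_0\pm a_1$.*
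2. *The point $\Gamma_B(\theta)$ is regular for all $\theta$ outside a set $\Theta_B$ with $\int_{\Theta_B}|\Gamma_B'|^2\le C(Q(B)-V(B))$.*

*Proof.* (1) If $|\operatorname{Im}z|\ge h$, then (4.3) holds with $p=a_0$ and $\varrho=a_1$, by (4.1). If $z=\Gamma_B(\theta)$ and $|\operatorname{Im}z|<h$, then $a_1|\sin\theta|\le2h$. So $z$ is within $2\sqrt2h+\sigma h$ of one of $a_0\pm a_1$.

(2) If $B$ is not round, take $\Theta_B$ to be the whole circle. Otherwise let $\Theta_B$ be the set where the uncentered maximal function of $|\omega'|$ exceeds $\sigma a_1/2$. The maximal theorem gives $a_1^2|\Theta_B|\le C\int|\omega'|^2$. The integral bound then follows from (4.1).

Let $\theta_0\notin\Theta_B$ and $z=\Gamma_B(\theta_0)$. For every $\theta$ we have $|\omega(\theta)-\omega(\theta_0)|\le\frac\pi4\sigma a_1|e^{i\theta}-e^{i\theta_0}|$, and therefore
$$|\omega(\theta)-\omega(\theta_0)|\le\sigma|\Gamma_B(\theta)-z|.$$
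The choice $\theta=-\theta_0$ gives $|\operatorname{Im}\omega(\theta_0)|\le\sigma|\operatorname{Im}z|$. Thus (4.3) holds with $p=a_0+\operatorname{Re}\omega(\theta_0)$ and $\varrho=a_1$. ∎

We now describe the growth process. Start at time $0$ with $N$ discs of radius $\beta\le1$, with disjoint closures and centers in $[-1,1]$. Each radius grows according to $dr/d\tau=Kr$, with the center fixed. When discs touch, replace them by the disc whose real diameter is the union of their diameters. Let $\mathcal B(\tau)$ be the family at time $\tau$, after any mergers at that time.

Any two discs of the process are nested or disjoint. The centers stay in $[-1,1]$, and the radii at time $\tau$ sum to $N\beta e^{K\tau}$. Only one disc remains once this sum exceeds $2$.

Along a growing disc, $dV/d\tau=\int_0^{2\pi}KJ_\phi r^2d\theta$. Moreover $KJ_\phi r^2\ge|\Gamma_B'|^2$ almost everywhere. Thus for almost every $\tau$,
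$$E(B):=\frac{dV}{d\tau}-2V\ge2(Q-V)\ge0.\tag{4.4}$$
By Lemma 4.1(2), the parameters in $\Theta_B$ sweep out image area at the rate
$$\int_{\Theta_B}KJ_\phi r^2d\theta\le\int_{\Theta_B}|\Gamma_B'|^2+\Big(\frac{dV}{d\tau}-2Q\Big)\le CE(B).\tag{4.5}$$

**Lemma 4.2.** *Let $B\in\mathcal B(\tau+1)$, and let $B_1,\dots,B_m$ be the discs of $\mathcal B(\tau)$ inside $B$. Assume that $Q$ is finite for all these discs, and put*
$$w_i=e^{2-\varepsilon(B_i)-\varepsilon(B)}\,V(B_i)/V(B).$$
*Then $\sum_iw_i\le1$, and*
$$\sum_iw_i^{3/4}\le C,\qquad\sum_iw_i-\max_iw_i\le C\Big(1-\sum_iw_i\Big).\tag{4.6}$$

*Proof.* Rescale the image so that $V(B)=1$, and put $v_i=e^2V(B_i)$. Let $\mathcal T$ consist of all discs of $\mathcal B(t)$, $\tau\le t\le\tau+1$, that are contained in $B$.

*Step 1: area balance.* The function
$$t\mapsto e^{2(\tau+1-t)}\sum_{B'\in\mathcal B(t),\,B'\subset B}V(B')$$
goes from $\sum v_i$ to $1$. Its derivative is at least $\sum E(B')\ge0$, and each jump is at least the image area added at the merger. Hence $\sum w_i\le\sum v_i\le1$. By (4.5), there is a set $W_0$ with $|W_0|\le C(1-\sum v_i)$ such that every point of $\phi(B)\setminus\bigcup_i\phi(B_i)$ outside $W_0$ is regular for some disc of $\mathcal T$.

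*Step 2: the first inequality.* For any disc $B'$ centered on $\mathbb R$, the set $\phi(B')$ meets $\mathbb R$ and has diameter at most $C\sqrt{Q(B')}$. The sets $\phi(B_i)$ are disjoint, so
$$\sum_iV(B_i)Q(B_i)^{-1/4}\le C\int_{\phi(B)}|y|^{-1/2}\,dx\,dy\le CQ(B)^{3/4}.\tag{4.7}$$
Since $Q\le e^\varepsilon V$, this gives $\sum w_i^{3/4}\le C$.

*Step 3: an exceptional set.* Let $\Delta=1-\sum w_i$. Then
$$1-\sum v_i\le\Delta,\qquad1-e^{-\varepsilon(B)}\le\Delta,\qquad\sum v_i\big(1-e^{-\varepsilon(B_i)}\big)\le\Delta.$$
If $B$ is not round, then $\Delta\ge\kappa$ and there is nothing to prove. So assume that $B$ is round. Let $W$ be the union of the following sets:

- the set $W_0$;
- the images of the $B_i$ that are not round;
- the two discs $D(a_0\pm a_1,5h(B'))$ associated with $B'$, for $B'=B$ and for each round $B'=B_i$.

The three inequalities above give $|W|\le C\Delta$.

Call $B_i$ *covered* if there is a disc $U\supset\phi(B_i)$ with $|W\cap U|\ge\frac{\sigma}{40\pi}|U|$. By the weak type maximal inequality, the images of the covered $B_i$ have total area at most $C\Delta$. The same holds for the $B_i$ that are not round. It therefore suffices to show that, of any two round discs $B_1,B_2$, at least one is covered.

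*Step 4: geometry of a branching.* Let $\mathcal A_1$ be the set of round discs in $\mathcal T$ that contain $B_1$ but not $B_2$. Define $\mathcal A_2$ symmetrically. Choose $B_j^*\in\mathcal A_j$ with $V(B_j^*)\ge(1-\sigma)\sup_{\mathcal A_j}V$. These two discs are disjoint, and we may assume that $V(B_1^*)\le V(B_2^*)$.

All our notions are compatible with real translations and dilations of the image. For the rest of the proof we renormalize, using (4.2), so that
$$V(B_1^*)=\pi,\qquad D(0,1-\sigma)\subset\phi(B_1^*)\subset D(0,1+\sigma).$$
Below, $O(\sigma)$ hides only numerical constants.

**Claim.** *Let $z\in[-\sigma,\sigma]\times[1-2\sigma,1.1]$ be regular for a disc $B'\in\mathcal T$ with $B'\not\subset B_1^*$. Then $B'\in\mathcal A_1$ and $\operatorname{Im}z\le1+O(\sigma)$.*

Indeed, $B'$ contains $B_1^*$ or is disjoint from it. In both cases $\Gamma_{B'}$ avoids $D(0,1-\sigma)$. The circle $\mathcal C(\theta)=p+\varrho e^{i\theta}$ in (4.3) satisfies
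$$|\Gamma_{B'}(\theta)-\mathcal C(\theta)|\le O(\sigma)\big(1+|\mathcal C(\theta)|\big).$$
So $\mathcal C$ avoids $D(0,1-O(\sigma))$. By (4.3) it also passes through a point $x'+iy'=z+O(\sigma)$. Its real points $x_-<x_+$ satisfy
$$(x'-x_-)(x_+-x')=y'^2\le1.21+O(\sigma).$$
Both factors are at least $1-O(\sigma)$. Hence $y'\le\varrho\le1.21+O(\sigma)$, and the circle surrounds $0$.

It follows that $\Gamma_{B'}$ is uniformly within $O(\sigma)$ of $\mathcal C$. Thus $\phi(B')$ lies between the discs $D(p,\varrho\pm O(\sigma))$. In particular $0\in\phi(B')$, so $B'\supset B_1^*$. Also
$$V(B')<1.5\pi<V(B_1^*)+V(B_2^*),$$
so $B'$ does not contain $B_2^*$. It is not contained in $B_2^*$ either, and hence is disjoint from it. Therefore $B'\in\mathcal A_1$. This gives $V(B')\le\pi/(1-\sigma)$, and so $y'\le\varrho\le1+O(\sigma)$. The claim is proved.

*Step 5: a wasted rectangle.* We show that $T=[-\sigma,\sigma]\times[1.05,1.1]$ lies in $W$. Then $B_1$ is covered, with $U=D(0,2)$.

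Let $z\in T$, and note that $z\notin\overline{\phi(B_1^*)}$. By the claim, $z$ is not regular for any disc of $\mathcal T$. So if $z\in\phi(B)\setminus\bigcup_i\phi(B_i)$, then $z\in W_0$. If $z$ lies in the image of a $B_i$ that is not round, then $z\in W$ by definition.

Two cases remain. If $z\notin\phi(B)$, put $B'=B$. If $z\in\phi(B_i)$ with $B_i$ round, put $B'=B_i$, which is disjoint from $B_1^*$. In both cases $B'\not\subset B_1^*$ and $B'\notin\mathcal A_1$.

The vertical segment from $z$ to the point $\operatorname{Re}z+i(1-2\sigma)\in\phi(B_1^*)$ meets $\partial\phi(B')$ at some point $z'$. By the claim, $z'$ is not regular for $B'$. Lemma 4.1(1) shows that $h(B')>1/2$ and that $z'$ is within $4h(B')$ of one of $a_0\pm a_1$. Since $|z-z'|<1/2$, we get $z\in W$. ∎

**Lemma 4.3.** *There are absolute constants $\eta_0\in(0,1/8)$ and $\kappa_0>0$ such that, in Lemma 4.2,*
$$\sum_iw_i^{1-\eta}\le1+e^{-\kappa_0/\eta}\qquad(0<\eta\le\eta_0).$$

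*Proof.* Let $w_1$ be the largest weight and $t=\sum_{i\ge2}w_i$. We may assume $t>0$. By (4.6), $w_1\le1-(1+2\kappa)t$. For small $\eta$, concavity gives $w_1^{1-\eta}\le1-(1+\kappa)t$. Hölder's inequality and (4.6) give $\sum_{i\ge2}w_i^{1-\eta}\le t^{1-4\eta}C^{4\eta}$. Hence
$$\sum_iw_i^{1-\eta}\le1+t\big[(C/t)^{4\eta}-(1+\kappa)\big].$$
The bracket is positive only if $t<C(1+\kappa)^{-1/(4\eta)}$. In that case the last term is at most $C(1+\kappa)^{1-1/(4\eta)}$. ∎

**Theorem 4.4.** *There are absolute constants $K_0,\kappa_1>0$ with the following property. Let $K\ge K_0$ and $\phi\in\mathcal S_K$. Let $B_j$ be discs of radius $\beta\le1$, with disjoint closures and centers in $[-1,1]$. Then*
$$\sum_j|\phi(B_j)|\le C(K)\,\beta^{2/K-e^{-\kappa_1K}}.$$

*Proof.* Put $\eta=6/K\le\eta_0$ and $\delta=e^{-\kappa_0/\eta}$. Suppose that $N$ of the discs satisfy $V(B_j)\ge v$. We prove that
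$$Nv\le C(K)\beta^{2/K-\delta}.\tag{4.8}$$

Run the process from these $N$ discs, and let $P(B)$ be the fraction of them contained in $B$. With sums over $B\in\mathcal B(\tau)$, define
$$\mathcal F(\tau)=\sum P\log\frac VP-2\tau,\qquad\mathcal H(\tau)=\sum P\log\frac1P,\qquad\bar\varepsilon(\tau)=\sum P\varepsilon.$$
Between mergers, $\mathcal F'\ge2\bar\varepsilon$ by (4.4). At a merger $\mathcal F$ does not decrease, by concavity of the logarithm.

Let $n$ be the least integer with $N\beta e^{Kn}>2$, and let $\mathcal D=\mathcal F(n+1)-\mathcal F(0)$. By averaging, there is $\tau_0\in[0,1]$ with
$$\sum_{m=0}^n\bar\varepsilon(\tau_0+m)\le\mathcal D/2.$$

Fix $\tau=\tau_0+m$ with $0\le m<n$. For $B\in\mathcal B(\tau+1)$ put $p_i=P(B_i)/P(B)$, in the notation of Lemma 4.2. Jensen's inequality and Lemma 4.3 give
$$\eta\sum_ip_i\log\frac1{p_i}+(1-\eta)\sum_ip_i\log\frac{w_i}{p_i}\le\log\sum_iw_i^{1-\eta}\le\delta.$$
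Multiplying by $P(B)$ and summing over $B$, we obtain
$$\eta\big(\mathcal H(\tau)-\mathcal H(\tau+1)\big)\le\mathcal F(\tau+1)-\mathcal F(\tau)+\bar\varepsilon(\tau)+\bar\varepsilon(\tau+1)+\delta.$$
Since $\mathcal H(\tau_0+n)=0$, summation over $m$ yields $\eta\mathcal H(\tau_0)\le2\mathcal D+n\delta$.

On $[0,\tau_0]$ we can afford a constant depending on $K$. By (Q1), the argument for (4.7) works with $C(K)V$ in place of $Q$. So the initial discs $B_i$ inside any $B\in\mathcal B(\tau_0)$ satisfy $\sum_i(V(B_i)/V(B))^{3/4}\le C(K)$. The same use of Jensen's inequality, with $1/4$ in place of $\eta$, gives
$$\log N-\mathcal H(\tau_0)\le3\mathcal D+C(K).$$
Together the two bounds give $\eta\log N\le3\mathcal D+n\delta+C(K)$, and hence
$$\mathcal D\ge\frac2K\log N-n\delta-C(K).$$

At time $n+1$ there is one disc, of radius at most $2e^{2K}$. By (Q2), $\mathcal F(n+1)\le C(K)-2n$. Also $\mathcal F(0)\ge\log(Nv)$ and $Kn\ge\log\frac1{N\beta}$. Therefore
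$$\log(Nv)\le C(K)+\frac2K\log(N\beta)-\mathcal D\le C(K)+\frac2K\log\beta+n\delta.$$
As $n\le2+\log(1/\beta)$, this proves (4.8).

By (4.8), the $N$-th largest of the areas $V(B_j)$ is at most $C(K)\beta^{2/K-\delta}/N$. There are at most $2/\beta$ discs, so their sum is at most $C(K)\beta^{2/K-2\delta}$. Finally $2\delta\le e^{-\kappa_1K}$ for large $K$, with $\kappa_1=\kappa_0/12$. ∎

**Theorem 4.5.** *For $d=2$ and $K\ge K_0$, the number $s=2/K-e^{-\kappa_1K}$ is $K$-admissible.*

*Proof.* We take $K_0$ so large that $s\in(0,1)$. Reflect $u$ oddly. The field $X=A\nabla u$ is divergence-free in $\mathbb B_1$, so $(X_2,-X_1)=\nabla v$ for some $v$ that is even in $y$. The map $F=v+iu$ satisfies
$$J_F=A\nabla u\cdot\nabla u,\qquad|\nabla u|^2+|\nabla v|^2\le(K+K^{-1})J_F.$$
Hence $|DF|^2\le KJ_F$, and $F=h\circ\phi$ as in (Q3).

By (Q2), the distance from $\phi(\mathbb B_{1/2})$ to $\partial\phi(\mathbb B_1)$ is at least $1/C(K)$. The mean value inequality gives $|h'|^2\le C(K)\int_{\mathbb B_1}J_F$ on $\phi(\mathbb B_{1/2})$. For $L=\mathbb B_{1/2}\cap\{|y|<\beta/2\}$ we conclude that
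$$\int_L|\nabla u|^2\le K\int_{\phi(L)}|h'|^2\le C(K)\,|\phi(L)|\int_{\mathbb B_1}|\nabla u|^2.$$
The discs of radius $\beta$ centered at $\beta\mathbb Z\cap[-1,1]$ cover $L$. They split into three families to which Theorem 4.4 applies. ∎

## 5. Lower Bounds for the Penalty Error

For $\phi\in\mathcal S_{K_1}$, the matrix $A_\phi=J_\phi\,(D\phi^TD\phi)^{-1}$ is symmetric, with eigenvalues in $[1/K_1,K_1]$. It is unchanged when $\phi$ is followed by a conformal map. Define
$$\Sigma_\phi(\beta)=\sup\sum_I|\phi(I)|^2,$$
where the supremum runs over families of non-overlapping intervals $I\subset[-1,1]$ of length at most $\beta$.

**Lemma 5.1.** *Let $K_1<K$ and $\phi\in\mathcal S_{K_1}$. Suppose that $A_\phi$ is $C^1$ with $|\nabla A_\phi|\le C/y$ on $\{y>0,\ |z|>2\}$. Then for every $\lambda>0$ there is a problem on $\Omega$ satisfying (A1)–(A3), with $b=0$ and $c=1$, such that*
$$\Sigma_\phi(\beta)\le C\beta\Big(1+\int_\beta^1\mathcal E_{pen}(t)^2\,\frac{dt}{t^2}\Big),\qquad0<\beta\le1,\tag{5.1}$$
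*with $C$ independent of $\beta$. If $A_\phi$ is continuous, then $A\in C(\bar\Omega)$.*

*Proof.* Let $u=\operatorname{Im}\phi$, and let $\mu$ be the measure on $\mathbb R$ with $\mu(I)=|\phi(I)|$. Since $A_\phi\nabla u=(-\partial_y\operatorname{Re}\phi,\partial_x\operatorname{Re}\phi)$, every compactly supported Lipschitz function $\psi$ satisfies
$$\int_{y>0}A_\phi\nabla u\cdot\nabla\psi=-\int\psi(x,0)\,d\mu(x).$$

Use coordinates $(x,y,x'')$ on the half space $\{y>0\}\subset\mathbb R^d$. Take nonnegative smooth cutoffs $\zeta(x,y)$, equal to $1$ on $D(0,4)$, and $\zeta_1(x'')\not\equiv0$. If $d=2$, omit $x''$ and $\zeta_1$. Put $U=\zeta\zeta_1u$ and $\tilde A=\operatorname{diag}(A_\phi,I)$. Then
$$\int g\psi-\int\tilde A\nabla U\cdot\nabla\psi=\int_{y=0}\zeta\zeta_1\psi\,d\mu\,dx'',\tag{5.2}$$
where
$$g=-\zeta_1\big[A_\phi\nabla u\cdot\nabla\zeta+\operatorname{div}(uA_\phi\nabla\zeta)\big]-\zeta u\Delta\zeta_1.$$
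By Hardy's inequality, $uA_\phi\nabla\zeta\in H_0^1$ of the half plane. This justifies the integration by parts and shows that $g\in L^2$.

Now transplant this model into a small neighborhood of a boundary point of $\Omega$, chosen inside a face if $\Omega$ is the cube. Use a dilation followed by a $C^1$ graph chart with Jacobian $1$ and nearly orthogonal derivative. Since $K_1<K$, a constant multiple of the transformed matrix satisfies (A2). Away from the support of $U$, interpolate it convexly to $\sqrt{\lambda\Lambda}\,I$. Let $u_D$ be the transplant of $U$, and put $f=-\operatorname{div}(A\nabla u_D)+u_D\in L^2$. In the chart, $R$ is a positive constant times the right side of (5.2).

Let $I$ run over the intervals of the grid $\beta\mathbb Z$ that meet $[-1,1]$, and put $M=\sum\mu(I)^2$. Then $\Sigma_\phi(\beta)\le2M$. Let $v$ be the transplant of
$$\zeta_1(x'')\sum_I\mu(I)\big(1-\operatorname{dist}(z,I)/\beta\big)_+.$$
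It satisfies $R(v)\ge\kappa M$ and $\|v\|_\beta^2\le CM$. By (2.3), $M\le C\mathcal J(\beta)$, where $\mathcal J(\beta)=\mathfrak a_\beta(e_\beta,e_\beta)=R(e_\beta)$.

Symmetry of $\mathfrak a$ and (2.3) give $\mathcal J(\beta)-\mathcal J(t)=(t^{-1}-\beta^{-1})(e_\beta,e_t)_{\partial\Omega}$. Hence $\mathcal J'(\beta)=\beta^{-2}\|e_\beta\|_{L^2(\partial\Omega)}^2$, and
$$\big(\mathcal J(\beta)/\beta\big)'=-\beta^{-2}\,\mathfrak a(e_\beta,e_\beta).$$
Integration from $\beta$ to $1$ proves (5.1). ∎

The first example follows the lacunary constructions of singular elliptic measures in [4, 14].

**Lemma 5.2.** *There are absolute constants $\eta_*>0$ and $L\in\mathbb N$ with the following property. Let $0<\eta_1\le\eta_*$ and $\eta_n/2\le\eta_{n+1}\le\eta_n$. Then there is $\phi\in\mathcal S_{1+C\eta_1}$ such that $A_\phi$ is smooth off $\mathbb R$, $|\nabla A_\phi|\le C/|y|$, and*
$$\Sigma_\phi(L^{-n})\ge\kappa L^{-n}\prod_{m<n}\big(1+\eta_m^2/4\big).$$
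*If $\eta_n\to0$, then $A_\phi$ extends continuously to $\mathbb C$.*

*Proof.* Take an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. With $N_n=2\pi L^n$, put
$$g_n(z)=z+\eta_nN_n^{-1}\chi(N_ny)\sin(N_nz),\qquad\phi_n=g_1\circ\dots\circ g_n.$$
Since $|Dg_n-I|\le C\eta_n$, each $g_n$ is a diffeomorphism. It is the identity outside the strip $S_n=\{|y|<1/N_n\}$, and it is holomorphic on $S_{n+1}$. By induction, $\phi_{m-1}$ is holomorphic on $S_m$. Hence $A_{\phi_n}=A_{g_m}$ on $S_m\setminus S_{m+1}$ for $m\le n$, and $A_{\phi_n}=I$ elsewhere.

The maps $\phi_n$ stabilize off $\mathbb R$, so by (Q2) they converge to some $\phi\in\mathcal S_{1+C\eta_1}$. On $S_m\setminus S_{m+1}$ we have $|A_\phi-I|\le C\eta_m$ and $|\nabla A_\phi|\le CN_m$. Also $A_\phi=I$ near the edges of the strips. This proves the assertions about $A_\phi$.

On $\mathbb R$ we have $g_n'=1+\eta_n\cos N_nx$, and the chain rule gives
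$$|(\log\phi_{n-1}')'|\le\sum_{m<n}2^{n-m}\eta_mN_m\le C\eta_nN_n/L.$$
So $\log\phi_{n-1}'$ oscillates by at most $C\eta_n/L$ on each interval $I$ of the grid $L^{-n}\mathbb Z$. The map $g_n$ preserves $I$. The function $g_n'\circ g_n^{-1}$ has mean $1+\eta_n^2/2$ on $I$ and is within $\eta_n$ of $1$. Therefore
$$\int_I(\phi_n')^2=\int_I(\phi_{n-1}')^2\,(g_n'\circ g_n^{-1})\ge\Big(1+\frac{\eta_n^2}2-\frac{C\eta_n^2}L\Big)\int_I(\phi_{n-1}')^2.$$
For large $L$ the factor is at least $1+\eta_n^2/4$. Finally $\phi(I)=\phi_{n-1}(I)$, so $|\phi(I)|^2\ge\kappa L^{-n}\int_I(\phi_{n-1}')^2$. Sum over $I\subset[0,1]$. ∎

The second example beats the point singularity. Adding a tiny branch and iterating is the idea of the dandelions of Carleson and Makarov [5]. Iteration on nested discs is used as in Astala [1]. We need a branch whose cost is bounded uniformly in $K$, and we obtain it by opening a slit along a circle that the radial stretching fixes.

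**Lemma 5.3.** *There are absolute constants $\delta_0,C_0>0$ such that for $K_1>1$ and $0<\delta\le\delta_0$ there is $\phi\in\mathcal S_{K_1(1+C_0\delta)}$, equal to the identity outside $D(0,1)$, with $\inf_{0<\beta\le1}\beta^{-s}\Sigma_\phi(\beta)>0$ for some*
$$s\le\frac2{K_1}-\frac{3^{-K_1}}{4K_1\log(1/\delta)}.$$

*Proof.* Put $\alpha=1/K_1$, $p=3^{-K_1}$ and $q=\sqrt{1-p}$. Let
$$\iota(z)=\frac{qz-1}{z-q},\qquad\Psi(z)=z\,\iota(z),\qquad B^\circ=D(1/q,\sqrt p/q).$$
The map $\iota$ is an involution, and $\iota(z)=1/\bar z$ on $\partial B^\circ$. This circle is orthogonal to the unit circle, and $\iota(1/q)=0$. So $\iota$ exchanges the two sides of $\partial B^\circ$.

The fibers of $\Psi$ are the pairs $\{z,\iota(z)\}$. Hence $\Psi$ maps $\mathbb C\setminus\overline{B^\circ}$ conformally onto the complement of an arc of the unit circle. On this domain it preserves each side of the unit circle.

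We have $\Psi(z)=z/q+O(|z|^2)$ at $0$ and $\Psi(z)=qz+O(1)$ at infinity, with absolute constants. Remove these remainders by radial cutoffs on $\delta\le|z|\le2\delta$ and $1/(2\delta)\le|z|\le1/\delta$. In the modified regions the derivative is within $O(\delta)$ of a fixed multiple of the identity. We obtain a $(1+C\delta)$-quasiconformal map $\tilde\Psi$ with the same domain and image. It equals $z/q$ for $|z|\le\delta$ and $qz$ for $|z|\ge1/\delta$.

Let $T(z)=z|z|^{\alpha-1}$, and put
$$g=\tilde\Psi^{-1}\circ T\circ\tilde\Psi\ \text{ outside }\overline{B^\circ},\qquad g(z)=z\ \text{ on }\overline{B^\circ}.$$
The map $T$ fixes the unit circle pointwise and preserves its sides, so $g$ is continuous across $\partial B^\circ$. By (Q2), $g$ is $K_1(1+C_0\delta)$-quasiconformal. It commutes with conjugation. With $r=\delta^{K_1}$,
$$g=q^{1-\alpha}T\ \text{ on }\{|z|\le r\},\qquad g=q^{\alpha-1}T\ \text{ on }\{|z|\ge1/r\}.$$

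Define $G(z)=g(z/r)/g(1/r)$ for $r^2\le|z|\le1$. Extend it linearly to $|z|\le r^2$, and by the identity to $|z|\ge1$. Then $G$ is a similarity on the two disjoint discs $D(0,r^2)$ and $rB^\circ$. Their radii $r_j$ and the radii $R_j$ of their images are
$$r_0=r^2,\qquad r_1=r\sqrt p/q\ge r_0,\qquad R_0=q^{2(1-\alpha)}r^{2\alpha},\qquad R_1=\sqrt p\,q^{-\alpha}r^\alpha.$$
Consequently
$$R_0^2r_0^{-2\alpha}+R_1^2r_1^{-2\alpha}=(1-p)^{2(1-\alpha)}+p^{1-\alpha}\ge1-2p+3p=1+p.$$
Define $s\in(0,2\alpha)$ by $R_0^2r_0^{-s}+R_1^2r_1^{-s}=1$. Then $r_0^{2\alpha-s}(1+p)\le1$. Since $\log(1+p)\ge p/2$, this gives the stated bound on $s$.

Replace each of the two similarities by a rescaled copy of $G$, and repeat. The dilatation does not increase, so by (Q2) the maps converge to some $\phi\in\mathcal S_{K_1(1+C_0\delta)}$. Stop each branch at the first disc of radius at most $\beta/2$. The radii $r_w$ and image radii $R_w$ of the stopped discs satisfy $\sum_wR_w^2r_w^{-s}=1$ and $r_w\ge r_0\beta/2$. Their real diameters show that $\Sigma_\phi(\beta)\ge(r_0\beta/2)^s$. ∎

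## 6. Convergence Rate for the Penalty Method

We can now prove the main theorem.

**Theorem 6.1.** *Let $d\ge2$, let $\Omega$ be a bounded $C^1$ domain or $(0,1)^d$, and let $K>1$. There are absolute constants $K_0,\kappa>0$ such that the following hold.*

*(1) We have*
$$\frac K{K^2+1}\le\gamma_\Omega(K)<\min\Big\{\frac12,\frac1K\Big\}.$$
*For $K\le2$, the difference $\frac12-\gamma_\Omega(K)$ lies between $\kappa(K-1)^2$ and $(K-1)^2/4$.*

*(2) If $K\ge K_0$, then $\gamma_\Omega(K)\le1/K-4^{-K}$. If in addition $d=2$, then*
$$\frac1K-e^{-\kappa K}\le\gamma_\Omega(K)\le\frac1K-4^{-K}.$$

*(3) There is a problem satisfying (A1)–(A3), with $A\in C(\bar\Omega)$, $b=0$ and $c=1$, such that for every $\vartheta\in(0,1)$,*
$$\limsup_{\beta\to0}\frac{\|u_R-u_D\|_{H^1(\Omega)}}{\beta^{1/2}\exp\big((\log\frac1\beta)^\vartheta\big)}=\infty.$$

*Proof.* The lower bounds on $\gamma_\Omega(K)$ follow from Proposition 2.5 and Theorems 3.2 and 4.5, by letting $K'\downarrow K$.

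For the upper bounds, suppose that a map as in Lemma 5.1 satisfies $\limsup_{\beta\to0}\beta^{-s}\Sigma_\phi(\beta)>0$ with $s<1$. Then $\gamma_\Omega(K)\le s/2$. Otherwise (2.2) holds for some $\gamma\in(s/2,1/2)$. Lemma 2.2 and (5.1) then give $\Sigma_\phi(\beta)\le C\beta^{2\gamma}$, a contradiction.

Apply this to Lemma 5.2, with all $\eta_n$ equal to a small absolute multiple of $\min\{K-1,1\}$. We get
$$\gamma_\Omega(K)\le\tfrac12-\kappa\min\{K-1,1\}^2.$$
In particular, the conclusion $\gamma_\Omega(K)\le s/2$ is also valid when $s\ge1$.

Next apply Lemma 5.3 with $K_1=K/(1+2C_0\delta)$, where $\delta$ is so small that $K_1>1$. We get
$$\gamma_\Omega(K)\le\frac s2\le\frac{1+2C_0\delta}K-\frac{3^{-K}}{8K\log(1/\delta)}.\tag{6.1}$$
For fixed $K$ and small $\delta$, the right side is less than $1/K$. For large $K$ and $\delta=9^{-K}$, it is at most $1/K-4^{-K}$. This proves (1) and (2).

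For (3), take $\eta_n=\eta_1(1+\log n)^{-1/2}$ in Lemma 5.2, with $\eta_1$ small. Then $A$ is continuous, and $\Sigma_\phi(L^{-n})\ge L^{-n}\exp(\kappa' n/\log n)$ for some $\kappa'>0$ and all large $n$. If the limit superior were finite, (5.1) would give $\Sigma_\phi(L^{-n})\le CnL^{-n}\exp(Cn^\vartheta)$, which is impossible. ∎

By (2.1), the theorem restricts the choice of the penalty parameter in DGMW, whatever networks, samples and solver are used.

**Corollary 6.2.** *Let $\Omega$ and $K$ be as in Theorem 6.1. Consider problems with continuous $A$ and $\|f\|_{L^2}\le1$, and set $\beta=\epsilon^m$ with $m>0$ and $0<\epsilon\le1$.*

1. *If $m>K+1/K$, then $\operatorname{res}(u)\le\epsilon$ implies $\|u-u_D\|_{H^1}\le C(\Omega,coe,m)\,\epsilon$. For $d=2$ and large $K$, it suffices that $m\ge K+e^{-\kappa K/2}$.*
2. *If $m\le\max\{2,K\}$, no such bound holds, even when $\operatorname{res}(u)=0$.*
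3. *If $m=2$, there is one fixed problem for which every family $u_\epsilon$ with $\operatorname{res}(u_\epsilon)=O(\epsilon)$ satisfies $\limsup_{\epsilon\to0}\|u_\epsilon-u_D\|_{H^1}/\epsilon=\infty$.*

*Proof.* In (1) we have $1/m<\gamma_\Omega(K)$, and in (2) we have $1/m>\gamma_\Omega(K)$. Part (3) follows from Theorem 6.1(3). In each case apply (2.1). ∎

Following [18], let $B_{K\text{-qs}}(2)$ be the supremum, over $K$-quasiconformal self-maps $\phi$ of the unit disc, of the growth exponent of
$$\int_0^{2\pi}\Big(\frac{1-|\phi(re^{i\theta})|}{1-r}\Big)^2d\theta$$
as a power of $1/(1-r)$.

**Corollary 6.3.** *For large $K$,*
$$1-\frac2K+4^{-K}\le B_{K\text{-qs}}(2)\le1-\frac2K+e^{-\kappa_1K}<1-\frac{2K}{K^2+1}.$$

*Proof.* Put $\beta=1-r$. By quasisymmetry, the integral is comparable to $\beta^{-1}\sum_I|\phi(I)|^2$, where the arcs $I$ partition the circle and have length comparable to $\beta$. Möbius changes of variable on finitely many arcs, followed by reflection, reduce this sum to the corresponding sum for maps in $\mathcal S_K$. The upper bound follows from (Q1) and Theorem 4.4. The lower bound follows from Lemma 5.3 and the estimate of $s$ in (6.1). ∎

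## 7. Conclusions and Extensions

For symmetric coefficients on $C^1$ domains and cubes with $d\ge2$, the penalty estimate used in the analysis of DGMW fails for every ellipticity ratio $K^2>1$. The best exponent is $1/K+O(K^{-3})$ in every such dimension, and it is $1/K-e^{-\Theta(K)}$ in the plane for large $K$.

We have not determined the constant in the exponential correction, and we do not know whether the correction stays exponentially small for $d\ge3$. Our results concern the penalty error and give no lower bound on the network size or the number of samples.
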